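# THE MEMORY AND TIME COMPLEXITY OF PARTIALLY OBSERVED STOCHASTIC CONTROL WITH LIPSCHITZ DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted stochastic control when the state is observed through noise. States, controls and observations lie in unit cubes of fixed dimensions $n,m,p\ge1$. The cost and the densities are bounded and Lipschitz, with a fixed constant $K\ge2$. Fix the discount factor $\alpha$ and let $L=\log_2(1/\epsilon)$. We prove that the worst-case memory of an $\epsilon$-optimal controller is $\big(\frac{(m+p)n}{n+2}+o(1)\big)L^2/\log_2L$ bits. We also give a randomized algorithm that finds the optimal cost within $\epsilon$ in time $2^{(\frac{mn}{n+2}+o(1))L^2/\log_2L}$. Under the randomized Strong Exponential Time Hypothesis, the constant in this exponent cannot be lowered, although polynomially many evaluations of the data suffice. The upper bounds require no mixing, observability or filter stability, and the running time is quasi-polynomial in $1/(1-\alpha)$ as well.

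## 1. INTRODUCTION AND SUMMARY

How finely must a continuous stochastic control problem be discretized, and how much work does its solution take? Chow and Tsitsiklis [5], [6] answered both questions for a perfectly observed state with Lipschitz transition densities. For a fixed discount factor $\alpha$, accuracy $\epsilon$ requires order $\epsilon^{-(2n+m)}$ evaluations of the data, where $n$ and $m$ are the state and control dimensions. Their multigrid algorithm uses the same order of arithmetic operations.

We address the same two questions when the controller sees only a noisy $p$-dimensional observation. The sufficient statistic is then the conditional density of the state, or *belief*, and dynamic programming takes place in an infinite-dimensional space. The counterpart of the number of grid points is the number of internal states of an $\epsilon$-optimal controller.

Under the assumptions of Section 2, with $\alpha$ fixed and $L=\log_2(1/\epsilon)\to\infty$, we show that the logarithm of this number is, in the worst case,

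$$\left(\frac{(m+p)\,n}{n+2}+o(1)\right)\frac{L^2}{\log_2L}.\tag{1.1}$$

We also show that the logarithm of the randomized time needed to approximate the optimal cost is

$$\left(\frac{m\,n}{n+2}+o(1)\right)\frac{L^2}{\log_2L}.\tag{1.2}$$

The lower bound in (1.2) assumes the randomized Strong Exponential Time Hypothesis. The other three bounds are unconditional.

These results differ from the perfectly observed ones in two ways. First, computation is superpolynomially more expensive than reading the data, even when $n=m=p=1$. Second, the state dimension changes the leading constant by less than a factor of three.

The discount factor may also tend to 1. The upper bounds then hold with $\log_2\frac1{(1-\alpha)^2\epsilon}$ in place of $L$, and the lower bounds with $\log_2\frac1{(1-\alpha)\epsilon}$. Theorems 5.1, 5.2, 7.1 and 7.2 give the precise statements.

The upper bounds come from a multigrid representation of the past. Recent controls and observations are stored on fine grids and move to coarser grids as they age. The filter need not forget old data, so we also store a low-dimensional correction on each grid.

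For the lower bounds we build a delay line inside the belief. Its signal decays at the slowest rate that Lipschitz continuity allows. Random checks force the controller to remember the contents of the line and to write old contents back into it. This rewriting accounts for the term $m$ in (1.1).

Partially observed problems have long been known to be hard in general [19], and several approximation methods are available ([8], [11], [13], [15], [16], [21]). We compare these with our results in Subsection 7.3.

**Outline of the paper**

Section 2 defines the problem and the model of computation.

Section 3 discretizes the data and estimates the singular values of the filter operators.

Section 4 constructs the multigrid filter and bounds its error.

Section 5 proves the upper bounds.

Section 6 constructs a family of hard problems.

Section 7 proves the lower bounds and discusses earlier work.

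Section 8 lists the remaining questions.

## 2. PARTIALLY OBSERVED PROBLEMS

### 2.1. Notation

Logarithms are to base 2. Distances and Lipschitz constants in Euclidean spaces refer to the $\ell^1$ norm. For functions on a unit cube, $\|\cdot\|$ is the $L^2$ norm, so that $\|f\|_1\le\|f\|\le\|f\|_\infty$. We also write $\|\cdot\|$ for the corresponding operator norm.

For $\alpha\in(0,1)$ and $\epsilon\in(0,1]$, let

$$\Lambda_1=\log\frac1{(1-\alpha)\epsilon},\qquad \Lambda_2=\log\frac1{(1-\alpha)^2\epsilon},\qquad \gamma=\frac12+\frac1n.\tag{2.1}$$

Then $\Lambda_1\le\Lambda_2\le2\Lambda_1$ and $1/(2\gamma)=n/(n+2)$.

### 2.2. Specification and Assumptions

Let $S=[0,1]^n$, $C=[0,1]^m$ and $Z=[0,1]^p$, with $n,m,p\ge1$. The initial state $x_0$ is uniform on $S$. Applying the control $u_t\in C$ costs $\alpha^tg(x_t,u_t)$. The next state has density $P(\cdot|x_t,u_t)$. The next observation $z_{t+1}\in Z$ has density $R(\cdot|x_{t+1},u_t)$.

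We fix $K\ge2$ and assume throughout:

**A.1:** $|g|\le1$, and the probability densities $P$ and $R$ are bounded by $K$.

**A.2:** $g$, $P$ and $R$ are $K$-Lipschitz, jointly in their arguments.

Implied constants may depend on $n,m,p,K$.

### 2.3. Policies and Controllers

A *policy* chooses $u_t$ as a measurable function of $z_1,\dots,z_t$. Its cost is $E\sum_{t\ge0}\alpha^tg(x_t,u_t)$. The infimum of these costs is denoted by $J^*$. A policy is *$\epsilon$-optimal* if its cost is at most $J^*+\epsilon$. We write

$$a_t=(u_{t-1},z_t).$$

A *controller* is a policy of the form

$$u_t=\mu(\sigma_t),\qquad \sigma_{t+1}=\xi(\sigma_t,z_{t+1}),$$

where $\sigma_t$ belongs to a finite set $\Sigma$ and $\sigma_0$ is fixed. Its *memory* is $\log|\Sigma|$ bits. For each problem, take the least memory of an $\epsilon$-optimal controller. Let $B(\alpha,\epsilon)$ be the supremum of this quantity over all problems satisfying A.1–A.2.

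### 2.4. Model of Computation

We count bit operations on a random access machine. An oracle evaluates $g,P,R$ at dyadic points to any requested precision. A query costs the number of bits exchanged. The numbers $\alpha$ and $\epsilon$ are rational, with $O(\Lambda_2)$ bits. A randomized algorithm must succeed with probability at least $2/3$.

The following randomized form of the Strong Exponential Time Hypothesis [14] is used only in Theorem 7.2.

**Hypothesis H:** For every $s<1$ there is a $w$ such that no bounded-error randomized algorithm decides satisfiability of $w$-CNF formulas with $N$ variables in time $O(2^{sN})$.

## 3. DISCRETIZATION

### 3.1. The Discretized Problem

Let $Q(y,z|x,u)=P(y|x,u)R(z|y,u)$. Let $h$ be a small power of 2. Partition each cube into cells of side $h$, represented by their lower corners. Let $C_h$ and $Z_h$ be the sets of representatives in $C$ and $Z$.

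Evaluate $Q$ at the representatives to precision $h$, using nonnegative values. Extend these values as constants over the cells, and normalize in $(y,z)$, as in [6]. The result is a rational-valued probability density $Q_h$ with

$$\|Q_h-Q\|_\infty=O(h),\qquad 0\le Q_h\le K_1,\tag{3.1}$$

where $K_1\ge1$ is a constant. Similarly, we obtain $g_h$ with $|g_h|\le1$ and $\|g_h-g\|_\infty=O(h)$.

A *grid policy* uses controls in $C_h$ and depends only on the cells of the observations.

**Lemma 3.1:** The costs of any policy in the original and discretized problems differ by $O(h/(1-\alpha)^2)$. The optimal cost of the discretized problem equals its infimum over grid policies.

**Proof:** By (3.1) and induction, the two laws of $(x_t,z_1,\dots,z_t)$ differ by $O(th)$ in total variation. Multiplying by $\alpha^t$ and summing gives the first statement.

In the discretized problem, only the cell of a control matters. The positions of the observations within their cells are independent uniform variables that do not enter the dynamics. Fixing them turns any policy into a grid policy. Hence the cost of any policy is an average of costs of grid policies. q.e.d.

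### 3.2. The Filter Operators

In Sections 3–5, functions on $S$ are constant on cells unless we say otherwise. For $a=(u,z)\in C_h\times Z_h$, define

$$(M_af)(y)=\int_SQ_h(y,z|x,u)f(x)\,dx.$$

Treating $M_{u,z}$ as constant on each observation cell, we have

$$\|M_af\|_\infty\le K_1\|f\|_1,\qquad \int_Z\|M_{u,z}f\|_1\,dz\le\|f\|_1,\tag{3.2}$$

$$\|M_a-M_{a'}\|=O(\|a-a'\|_1+h).\tag{3.3}$$

**Lemma 3.2:** There is a constant $K_2$ with the following property. Let $D\ge2$ be an integer and let $h\le D^{-3}$. For each $a$, there is a set $\mathcal E_a$ of $2^{O(D\log D)}$ rational-valued functions, each of norm at most 2, such that

$$\min_{e'\in\mathcal E_a}\|M_a(e-e')\|\le K_2D^{-\gamma}\qquad\text{whenever }\|e\|\le1.\tag{3.4}$$

This set can be computed in time $h^{-O(1)}2^{O(D\log D)}$.

**Proof:** We first recall the classical singular value estimate (cf. [3]). Let $M$ be the operator on $L^2(S)$ with kernel $Q(y,z|x,u)$. Average this kernel in $y$ over a partition into $\lfloor(D/2)^{1/n}\rfloor^n$ equal cubes. The resulting operator has rank at most $D/2$, and the remainder has Hilbert–Schmidt norm $O(D^{-1/n})$.

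The $j$th singular value of an operator is at most $j^{-1/2}$ times its Hilbert–Schmidt norm. Thus the $(D+1)$st singular value of $M$ is $O(D^{-\gamma})$. By (3.1), the same is true of $M_a$.

Project $e$ on the first $D$ right singular vectors of $M_a$, and round its coordinates toward zero to multiples of $D^{-3}$. There are at most $(2D^3+1)^D$ possible results. Each has norm at most 1, and (3.4) holds because $\gamma\le3/2$.

Finally, a singular value decomposition with backward error $h$ can be computed in time polynomial in $1/h$ [12]. Using rational approximations to its vectors changes these estimates by $O(h\sqrt D)$, which the statement allows. q.e.d.

## 4. A MULTIGRID FILTER

### 4.1. Grids and Codes

In Sections 4 and 5, $\Lambda=\Lambda_2$ is sufficiently large. Set

$$\delta=2^{-\Lambda}/\Lambda,\qquad D=\lceil\Lambda/\log^2\Lambda\rceil,\qquad \kappa=K_2D^{-\gamma}.$$

Let $\rho$ be the power of 2 in $[8\kappa,16\kappa)$, and put $r_j=2\rho^{j-1}$. Let $k$ be the least integer with $r_{k+1}\le\delta$. We use the discretization with $h=r_{k+2}$. Then

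$$\log\frac1\rho\sim\gamma\log\Lambda,\qquad k\sim\frac{\Lambda}{\gamma\log\Lambda},\qquad \log\frac1h\sim\Lambda.\tag{4.1}$$

Bayes' rule divides by a likelihood that may be very small. We avoid this division by storing a multiple of the belief. Define

$$\Psi(f)=\frac{f_+}{1+\|f_+\|^2},\qquad \Phi_a(v)=\Psi(2M_av),\tag{4.2}$$

where $f_+$ is the positive part of $f$. The values of $\Psi$ are nonnegative and have norm at most $1/2$. The map $\Psi$ is 1-Lipschitz, because the derivative of $f\mapsto f/(1+\|f\|^2)$ has norm at most 1. When $v\ge0$, $\Phi_a(v)$ is a positive multiple of $M_av$.

To represent times before the start, we add a letter $*$. We let $\Phi_*(v)$ be the constant function $1/2$, and $\mathcal E_*=\{0\}$.

For $1\le j\le k$, let $[a]_j$ be obtained by rounding each coordinate of $a$ down to a multiple of $r_{j+2}$. Put $[*]_j=*$. These grids are nested.

A *code* is a sequence

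$$\sigma=(b_1,e_1,\dots,b_k,e_k),\qquad b_j=[b_j]_j,\quad e_j\in\mathcal E_{b_j},$$

where each $b_j$ belongs to $(C_h\times Z_h)\cup\{*\}$. The index $k$ corresponds to the most recent time. A code is decoded by

$$c_0=0,\qquad c_j=\Phi_{b_j}(c_{j-1}+r_je_j),\qquad v(\sigma)=c_k+r_{k+1}.\tag{4.3}$$

The function $v(\sigma)$ is positive and has $L^1$ norm at most 1. It represents the belief

$$\pi(\sigma)=v(\sigma)/\|v(\sigma)\|_1.$$

Let $\Sigma$ be the set of codes. The initial code $\sigma_0=(*,0,\dots,*,0)$ represents the uniform density.

For $\zeta\in(Z_h\cup\{*\})^k$, let $\Sigma[\zeta]$ be the set of codes compatible with the observations $\zeta$. This means that $b_j=*$ when $\zeta_j=*$, and that otherwise $b_j$ has observation part $[\zeta_j]_j$.

**Lemma 4.1:** Uniformly in $\zeta$,

$$\log|\Sigma|\le\left(\frac{m+p}{2\gamma}+o(1)\right)\frac{\Lambda^2}{\log\Lambda},\qquad \log|\Sigma[\zeta]|\le\left(\frac{m}{2\gamma}+o(1)\right)\frac{\Lambda^2}{\log\Lambda}.$$

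**Proof:** Summed over the $k$ positions, each free coordinate of the letters contributes

$$\sum_{j=1}^k\log\frac1{r_{j+2}}\sim\frac{k^2}2\log\frac1\rho\sim\frac{\Lambda^2}{2\gamma\log\Lambda}$$

bits. There are $m+p$ free coordinates in $\Sigma$ and $m$ in $\Sigma[\zeta]$. The corrections $e_j$ and the letter $*$ contribute $O(kD\log D)=O(\Lambda^2/\log^2\Lambda)$. q.e.d.

### 4.2. Updating a Code

**Lemma 4.2:** There is a map $\Gamma:\Sigma\times C_h\times Z_h\to\Sigma$, computable in time $2^{O(\Lambda)}$, with the following properties. If $a=(u,z)$ and $\sigma'=\Gamma(\sigma,u,z)$, then

$$\|v(\sigma')-\Phi_a(v(\sigma))\|\le2\delta,\qquad \|v(\sigma')\|_1\ge\|\Phi_a(v(\sigma))\|_1.\tag{4.4}$$

Moreover,

$$\sigma\in\Sigma[\zeta_1,\dots,\zeta_k]\quad\Longrightarrow\quad\sigma'\in\Sigma[\zeta_2,\dots,\zeta_k,z].\tag{4.5}$$

**Proof:** Decode $\sigma$ by (4.3), and put $b_{k+1}=a$. Define

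$$\eta_1=c_1+r_2e_2,\qquad \eta_j=r_{j+1}e_{j+1}\quad(1<j<k),\qquad \eta_k=r_{k+1}.$$

Since $r_1=2$ and $\rho$ is small, $\|\eta_j\|\le r_j/2$ for all $j$. Consider the shifted sequence

$$f_0=0,\qquad f_j=\Phi_{b_{j+1}}(f_{j-1}+\eta_j).$$

It satisfies $f_j=c_{j+1}$ for $1\le j<k$, and $f_k=\Phi_a(v(\sigma))$.

We construct $\sigma'$ from left to right, so that its decoded sequence satisfies

$$\|c'_j-f_j\|\le r_{j+1}/2.\tag{4.6}$$

This holds for $j=0$. Suppose it holds for $j-1$, and set $b'_j=[b_{j+1}]_j$. If this letter is $*$, take $e'_j=0$, which gives $c'_j=f_j$.

Otherwise, the function

$$e=(f_{j-1}+\eta_j-c'_{j-1})/r_j$$

has norm at most 1. Let $e'_j$ be the first member of $\mathcal E_{b'_j}$ with $\|M_{b'_j}(e-e'_j)\|\le\kappa$. Since $\|f_{j-1}+\eta_j\|\le2$, Eq. (3.3) gives

$$\|c'_j-f_j\|\le4\|M_{b_{j+1}}-M_{b'_j}\|+2\kappa r_j\le O(r_{j+2})+\frac{r_{j+1}}4\le\frac{r_{j+1}}2.$$

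This proves (4.6). Taking $j=k$ and adding the constant $r_{k+1}$ gives (4.4). Property (4.5) follows from the nesting of the grids.

It remains to bound the time. There are $2^{O(\Lambda)}$ cells, matrix entries and correction vectors, so the data have a common denominator of $2^{O(\Lambda)}$ bits. Each of the $k=o(\Lambda)$ applications of $\Phi$ multiplies the bound on the bit length by at most a constant. Thus exact rational arithmetic takes time $2^{O(\Lambda)}$. q.e.d.

### 4.3. The Error Bound

The *coded problem* is a finite, perfectly observed decision problem with state space $\Sigma$ and initial state $\sigma_0$. In state $\sigma$, the control $u\in C_h$ has cost

$$\bar g(\sigma,u)=\int_Sg_h(x,u)\pi(\sigma)(x)\,dx.$$

An observation $z\in Z_h$ is drawn with density

$$\ell(\sigma,u,z)=\|M_{u,z}\pi(\sigma)\|_1\le K_1\tag{4.7}$$

relative to the uniform distribution. The next state is $\Gamma(\sigma,u,z)$.

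Every grid policy can be used in the coded problem. Conversely, a stationary policy for the coded problem is a controller with state set $\Sigma$.

**Theorem 4.1:** The costs of any grid policy in the original and coded problems differ by $O(\epsilon/\Lambda)$. So do the two optimal costs.

**Proof:** Fix a grid policy, and let $\hat E$ denote expectation in the coded problem. Put

$$v_t=v(\sigma_t),\qquad \omega_{t+1}=\|\Phi_{a_{t+1}}(v_t)\|_1.$$

We first bound $\hat E[1/\omega_t]$. Given the past, the next observation has density $\|M_av_t\|_1/\|v_t\|_1$. The likelihood cancels against the one in $\omega_{t+1}$, and (3.2) gives

$$\hat E\left[\frac1{\omega_{t+1}}\,\Big|\,z_1,\dots,z_t\right]\le\int_Z\frac{1+4\|M_{u_t,z}v_t\|^2}{2\|v_t\|_1}\,dz\le\frac1{2\|v_t\|_1}+2K_1^2.$$

We have $\|v_0\|_1\ge1/2$, and $\|v_t\|_1\ge\omega_t$ by (4.4). Induction yields

$$\hat E[1/\omega_t]\le4K_1^2\qquad(t\ge1).\tag{4.8}$$

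For $t\ge1$, let $\pi_t^-$ be the exact Bayes update of $\pi(\sigma_{t-1})$. It is the normalization of $\Phi_{a_t}(v_{t-1})$. Hence (4.4) implies

$$\|\pi_t^--\pi(\sigma_t)\|_1\le4\delta/\omega_t.\tag{4.9}$$

Let $F_t$ be the joint density of $(x_t,z_1,\dots,z_t)$ in the discretized problem. Let $\hat F_t$ be $\pi(\sigma_t)$ multiplied by the density of $(z_1,\dots,z_t)$ in the coded problem. Let $\Delta_t$ be their $L^1$ distance in all variables, so that $\Delta_0=0$.

Since $F_{t+1}=M_{a_{t+1}}F_t$, Eqs. (3.2), (4.8) and (4.9) give

$$\Delta_{t+1}\le\Delta_t+\hat E\|\pi_{t+1}^--\pi(\sigma_{t+1})\|_1\le\Delta_t+16K_1^2\delta.$$

The discretized and coded costs therefore differ by at most

$$\sum_t\alpha^t\Delta_t=O\big(\delta/(1-\alpha)^2\big)=O(\epsilon/\Lambda).$$

This estimate is uniform over grid policies. Since $h\le\delta$, Lemma 3.1 gives both conclusions. Q.E.D.

## 5. UPPER BOUNDS

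### 5.1. Constructing a Controller

**Theorem 5.1:** Under A.1–A.2, as $\Lambda_2\to\infty$,

$$B(\alpha,\epsilon)\le\left(\frac{(m+p)n}{n+2}+o(1)\right)\frac{\Lambda_2^2}{\log\Lambda_2}.\tag{5.1}$$

A deterministic algorithm constructs such a controller and approximates $J^*$ within $\epsilon$. It makes $2^{O(\Lambda_2)}$ queries, and the logarithm of its running time also satisfies the bound in (5.1).

**Proof:** Apply successive approximation to the coded problem, rounding values to $O(\Lambda)$ bits. After $O(\Lambda/(1-\alpha))=2^{O(\Lambda)}$ iterations, the contraction property gives its optimal cost function within $(1-\alpha)\epsilon/4$. A greedy stationary policy is then $\epsilon/2$-optimal for the coded problem. By Theorem 4.1, it is $\epsilon$-optimal for the original problem.

Each iteration takes time $|\Sigma|2^{O(\Lambda)}$, by Lemma 4.2. Queries are needed only to form $Q_h$ and $g_h$. Lemma 4.1 completes the proof. Q.E.D.

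### 5.2. Computing the Optimal Cost by Sampling

To find the cost alone, we can restrict the computation to a few observation sequences. We use multilevel Monte Carlo differences ([10], [1]). As in [20], the same samples serve for all states and controls.

**Theorem 5.2:** Under A.1–A.2, a randomized algorithm approximates $J^*$ within $\epsilon$ using $2^{O(\Lambda_2)}$ queries and time

$$2^{\left(\frac{mn}{n+2}+o(1)\right)\Lambda_2^2/\log\Lambda_2}.$$

**Proof:** For $V:\Sigma\to[-1,1]$, define

$$\mathcal TV(\sigma)=\min_{u\in C_h}\Big\{(1-\alpha)\bar g(\sigma,u)+\alpha E_z\big[\ell(\sigma,u,z)V(\Gamma(\sigma,u,z))\big]\Big\},\tag{5.2}$$

where $z$ is uniform on $Z_h$. This operator is an $\alpha$-contraction that preserves the range $[-1,1]$. Its fixed point is $1-\alpha$ times the optimal cost function of the coded problem.

We first define random approximations on all of $\Sigma$. We then show that only a small part of them must be evaluated.

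*(a) One block of $k$ iterations.* Put $i^*=k+\lceil\log(1/\delta)\rceil$ and $N_0=\lceil\Lambda^5\rceil$. Given $V$, we define functions $Y_{j,i}$ for $0\le j\le k$ and $0\le i\le i^*$. Set $Y_{j,0}=0$, and $Y_{0,i}=V$ for $i\ge1$.

For each $j\ge1$, draw a fresh sequence $z^j_1,z^j_2,\dots$ of independent uniform elements of $Z_h$. For $i\ge1$, define $Y_{j,i}$ by replacing the expectation in (5.2) with

$$\sum_{l=1}^i\frac1{N_04^{i-l}}\sum_{s=1}^{N_04^{i-l}}\ell(\sigma,u,z^j_s)\,(Y_{j-1,l}-Y_{j-1,l-1})\big(\Gamma(\sigma,u,z^j_s)\big).\tag{5.3}$$

Round the result to the nearest multiple of $2^{-i}$, and truncate it to $[-1,1]$.

We claim that, except with probability $2^{-\Omega(\Lambda^3)}$,

$$\|Y_{j,i}-\mathcal T^jV\|_\infty\le2^{j-i}\qquad\text{for all }j,i.\tag{5.4}$$

The cases $j=0$ and $i=0$ are immediate. Condition on the samples up to index $j-1$, and assume (5.4) for that index. The summands at level $l$ are bounded in absolute value by $3K_12^{j-1-l}$. By Hoeffding's inequality, their average differs from its mean by more than $2^{j-2-i}/i^*$ with probability at most

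$$2\exp\left(-\frac{N_0}{72K_1^2(i^*)^2}\right)=2^{-\Omega(\Lambda^3)}.$$

There are $2^{O(\Lambda^2)}$ choices of $(\sigma,u,j,i,l)$, so a union bound applies.

The means in (5.3) telescope to the expectation involving $Y_{j-1,i}$. The inherited, sampling and rounding errors therefore total at most

$$2^{j-1-i}+2^{j-2-i}+2^{-i-1}\le2^{j-i}.$$

This proves the claim. In particular, $\|Y_{k,i^*}-\mathcal T^kV\|_\infty\le\delta$.

*(b) Successive blocks.* Let $V_0=0$ and $s^*=\lceil\log(1/\delta)/(1-\alpha)\rceil$. For $s=1,\dots,s^*$, let $V_s$ be the function $Y_{k,i^*}$ built from $V_{s-1}$ with fresh samples.

Since $s^*=2^{O(\Lambda)}$, all blocks succeed with probability tending to 1. By contraction, $V_{s^*}$ is then within $O(\delta/(1-\alpha))$ of the fixed point of $\mathcal T$. Theorem 4.1 shows that $V_{s^*}(\sigma_0)/(1-\alpha)$ is within $\epsilon$ of $J^*$.

*(c) Evaluation.* Unfold (5.3), starting from $(k,i^*)$. This gives a tree whose nodes are calls $(j,i)$ with $i\ge1$, and whose edges carry sampled observations. The tree does not depend on the code or on the controls.

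A node $(j,i)$ has at most $2N_04^{i-l}$ children of type $(j-1,l)$, for $l\le i$. The powers of 4 telescope along each sequence of types. Thus the number of nodes is at most

$$(k+1)(2N_0i^*)^k4^{i^*}=2^{O(k\log\Lambda+\Lambda)}=2^{O(\Lambda)}.$$

Let $\mathcal W_s$ be the set of observation sequences on the paths of length $k$ in the tree for block $s$. Put $\mathcal W_{s^*+1}=\{(*,\dots,*)\}$. For $s=1,\dots,s^*$, we compute $V_s$ only on the sets $\Sigma[\zeta]$ with $\zeta\in\mathcal W_{s+1}$.

Fix such a $\zeta$. For each node of the tree for block $s$, append the observations on its path to $\zeta$, and let $\zeta'$ be the last $k$ symbols. Tabulate the function of that node on $\Sigma[\zeta']$.

By (4.5), each table can be filled from the tables of its children. At depth $k$, the required values are those of $V_{s-1}$ on $\Sigma[\zeta']$ with $\zeta'\in\mathcal W_s$, and these are already known.

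Altogether there are $2^{O(\Lambda)}$ tables, and each entry takes time $2^{O(\Lambda)}$. The second bound of Lemma 4.1 gives the stated running time. Q.E.D.

## 6. A FAMILY OF HARD PROBLEMS

The parameters in this section are chosen independently of those in Section 4. We use the convention $a_t=(0,0)$ for $t\le0$.

### 6.1. A Delay Line in the Belief

By the proof of Lemma 3.2, the $d$th singular value of a filter operator is $O(d^{-\gamma})$. We now construct a shift register of dimension $d$ whose attenuation per step is of exactly this order.

**Lemma 6.1:** There is a rational $c_n>0$ with the following property. Let $d$ be a sufficiently large power of $4^n$, and put $\lambda=c_nd^{-\gamma}$. Let $k\nu\le d$. Suppose that

$$F:C\times Z\to\mathbb R^\nu,\qquad W_0,\dots,W_{k-1}:C\to\mathbb R^\nu$$

have components that are bounded by 1 and 1-Lipschitz. Suppose that $c:C\to\mathbb R$ is bounded by $d^2$ and $d^2$-Lipschitz.

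Then there is a problem satisfying A.1–A.2, with $K=2$ and $P,R\ge1/2$, such that under every policy the observations are independent and uniform, and

$$E[g(x_t,u_t)\mid z_1,\dots,z_t]=d^{-6}\Big(c(u_t)+\sum_{j=0}^{k-1}\lambda^j\langle W_j(u_t),F(a_{t-j})\rangle\Big).\tag{6.1}$$

**Proof:** Subtract $F(0,0)$ from $F$ and compensate in $c$. This at most doubles the bounds, so we may assume $F(0,0)=0$.

*Basis functions.* Divide $S$ into $4d$ equal boxes, using $4d^{1/n}$ intervals on the first axis and $d^{1/n}$ on the others. Place on each box a rescaled copy of one fixed nonzero product of piecewise linear functions. Choose that function to be bounded by 1, to have integral zero, and to vanish on the boundary of its box.

Arrange the copies in two vectors $\varphi(x),\varphi'(x)\in\mathbb R^{2d}$. For a constant $C_n$, every copy is $C_nd^{1/n}$-Lipschitz and has the same squared norm $\varsigma\ge1/(C_nd)$. Put

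$$\psi=(\varphi+\varphi')/\varsigma.$$

The boxes have disjoint interiors. Hence a linear combination of the copies with coefficients bounded by 1 is itself bounded by 1 and $C_nd^{1/n}$-Lipschitz.

*The shift.* Let $H$ be the normalized Sylvester–Hadamard matrix of order $d$. Its entries are $\pm d^{-1/2}$, and $H^2=I$. Let $U$ shift the coordinates of $\mathbb R^d$ forward by $\nu$ places, filling with zeros. Define

$$\iota s=(s,Hs),\qquad A=\lambda\begin{pmatrix}0&UH\\HU&0\end{pmatrix}.$$

Then $A\iota s=\lambda\,\iota Us$, and the entries of $A$ are bounded by $\lambda d^{-1/2}$.

*The data.* Pad $d^{-3}F$ with zeros to obtain $f(u,z)\in\mathbb R^d$, and let $\bar f(u)=\int_Zf(u,z)\,dz$. Pad $(W_0,\dots,W_{k-1})$ with zeros to obtain $W(u)\in\mathbb R^{2d}$. Set

$$\begin{aligned}
P(y|x,u)&=1+\langle\varphi(y),\,A\psi(x)+\iota\bar f(u)\rangle,\\
R(z|y,u)&=1+\langle\varphi'(y),\,\iota f(u,z)-\iota\bar f(u)\rangle,\\
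g(x,u)&=d^{-6}c(u)+d^{-3}\langle W(u),\psi(x)\rangle.
\end{aligned}\tag{6.2}$$

Both densities integrate to 1. The term $\langle\varphi(y),A\psi(x)\rangle$ is bounded by

$$\lambda d^{-1/2}C_nd=c_nC_nd^{-1/n},$$

and is $c_nC_n^2$-Lipschitz. The function $g$, and the remaining nonconstant terms in $P$ and $R$, have bounds and Lipschitz constants $O(1/d)$. A sufficiently small $c_n$ therefore gives A.1–A.2 and $P,R\ge1/2$.

*The filter.* Since $\varphi$ and $\varphi'$ are supported on different boxes, $PR=P+R-1$. Its integral in $y$ equals 1 for every $(x,u,z)$. Thus $z_{t+1}$ is uniform and independent of $(x_t,z_1,\dots,z_t)$.

Orthogonality of the basis functions gives

$$E[\psi(x_{t+1})\mid x_t,z_1,\dots,z_{t+1}]=A\psi(x_t)+\iota f(a_{t+1}).$$

Also, $E\psi(x_0)=0$. By induction, $E[\psi(x_t)\mid z_1,\dots,z_t]=\iota s_t$, where

$$s_0=0,\qquad s_{t+1}=\lambda Us_t+f(a_{t+1}).$$

For $0\le j<k$, block $j$ of $s_t$ is $d^{-3}\lambda^jF(a_{t-j})$. Substituting in (6.2) proves (6.1). q.e.d.

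### 6.2. Words and Tests

Fix integers $w\ge2$ and $I\ge w+5$. Let the integer $\beta$ tend to infinity. Implied constants may now also depend on $w$ and $I$.

Let $d$ be the least power of $4^n$ that is at least $\beta$, and take $\lambda$ from Lemma 6.1. Put

$$T=\left\lfloor\frac{\beta}{\log(1/\lambda)}\right\rfloor\sim\frac{\beta}{\gamma\log\beta},\qquad k=IT,\qquad k_i=(I-i)T.\tag{6.3}$$

**Words.** A *word* is an integer in $[0,2^\beta)$. A control is *valid* if each coordinate has the form

$$\sum_{i=1}^I2X_i\,2^{-i(\beta+1)},$$

where the $X_i$ are words. We call $X_i$ the word of that coordinate at *level* $i$. Valid controls that differ at some level up to $i$ are at distance at least $2^{-i(\beta+1)}$.

The word at level $i$ of an observation coordinate is its $i$th digit in base $2^\beta$. For $a=(u,z)$ with $u$ valid, denote the words at level $i$ by $a[i,l]$. The indices $1\le l\le p$ refer to $z$, and the indices $p<l\le p+m$ refer to $u$.

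Digits are discontinuous functions of $z$, so we introduce the cutoffs

$$\chi_i(z)=\prod_{l=1}^p\min\big\{1,\ 2^{(i+1)\beta}\operatorname{dist}(z^{(l)},2^{-i\beta}\mathbb Z)\big\},$$

where $z^{(l)}$ is the $l$th coordinate of $z$. For uniform $z$,

$$\Pr(\chi_i(z)<1)\le2p\,2^{-\beta}.\tag{6.4}$$

Let $\chi_{i,l}(a)=\chi_i(z)$ for $l\le p$, and $\chi_{i,l}(a)=1$ for $l>p$.

**Tests.** The first $w+2$ words of the first control coordinate have special roles. In order, they are the *echo*, the *flag*, and $w$ *claims*. A *test* consists of the following data.

(i) A word-valued *question* $q(a)$, depending only on the flag and on $a[1,1]$.

(ii) For each word, a list of at most $w$ *addresses* and a set of *accepted* claim vectors. An address is a triple $(j,i,l)$ with $1\le i\le I$ and $0\le j\le k_i$. At time $t$ it refers to $a_{t-j}[i,l]$.

(iii) A reward $\theta\in\{0,2^{-\beta}\}$.

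A word for which we specify nothing in (ii) has an empty list and accepts all claims.

At time $t$, the echo of $u_t$ selects a list $(j_s,i_s,l_s)_s$ and an accepted set. Define the penalty

$$\begin{aligned}
\Pi_t={}&\chi_2(z_t)\big(\mathrm{echo}_t-q(a_t)\big)^2+\mathbf 1\{\text{the claims are not accepted}\}\\
&+\sum_s\chi_{i_s,l_s}(a_{t-j_s})\big(\mathrm{claim}_{t,s}-a_{t-j_s}[i_s,l_s]\big)^2.
\end{aligned}\tag{6.5}$$

Step $t$ *passes* if the echo equals $q(a_t)$, the claims equal the addressed words, and the claims are accepted. Otherwise it *fails*. Always $\Pi_t\ge0$. A passing step has $\Pi_t=0$. A failing step has $\Pi_t\ge1$, provided that the cutoffs in (6.5) equal 1.

**Lemma 6.2:** Let $\tau=2^{-(I+w+10)\beta}$. For every test and all large $\beta$, there is a problem satisfying A.1–A.2, with $K=2$ and $P,R\ge1/2$, that has the following properties.

a) The observations are independent and uniform under every policy.

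b) A policy that uses valid controls has cost

$$\tau\sum_{t\ge0}\alpha^tE\big[\Pi_t-\theta\,\mathbf 1\{\mathrm{flag}_t\ne0\}\big].$$

c) Replacing every control by a nearest valid control does not increase the cost.

d) The data are piecewise polynomial, of bounded degree, on $2^{O(\beta)}$ boxes. Their rational descriptions can be computed from the test in time $2^{O(\beta)}$.

**Proof:** We first work with valid controls. Regard $q(a)$ as one more word at level 2, with cutoff $\chi_2$. For each word $X(a)$ at level $i$, with cutoff $\chi$, include in $F$ the three components

$$2^{-(i+4)\beta}\chi,\qquad 2^{-(i+4)\beta}\chi X,\qquad 2^{-(i+4)\beta}\chi X^2.$$

Before scaling, their Lipschitz constants in $z$ are at most $2^{(i+3)\beta}$, because the cutoff vanishes wherever the word jumps. Their Lipschitz constants in $u$ are at most $2^{2\beta}2^{i(\beta+1)}$. After scaling, they are therefore bounded by 1 and 1-Lipschitz. Their number $\nu$ is constant, so $k\nu\le d$ for large $\beta$.

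Expand the squares in (6.5). This expresses

$$d^6\tau\big(\Pi_t-\theta\,\mathbf 1\{\mathrm{flag}_t\ne0\}\big)$$

in the form of the parenthesis in (6.1), with the two indicators placed in $c$.

Every address satisfies $\lambda^{-j}\le2^{(I-i)\beta}$. Since $d^6\le2^\beta$, each component of each $W_j$ is bounded by

$$d^6\tau\,2^{(I-i)\beta}\,2^{(i+4)\beta}\,(w+1)2^{2\beta}\le(w+1)2^{-(w+3)\beta}.$$

The function $c$ satisfies the same bound. These functions depend only on the first $w+2$ levels of the control. They are consequently 1-Lipschitz for large $\beta$.

The valid controls form a product grid. Extend $F,W_j,c$ to all controls by multilinear interpolation, holding them constant past the last grid point on each axis. This preserves the bounds and the Lipschitz constants. Finally, add $(2d+1)\Delta(u)$ to $c(u)$, where $\Delta(u)$ is the distance from $u$ to the valid controls.

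Lemma 6.1 now gives (a) and (b).

For (c), fix the observation sequence. Apart from the added term, replacing the controls changes the parenthesis in (6.1) by at most

$$(d+1)\Delta(u_t)+\nu\sum_{j<k}\Delta(u_{t-j-1}).$$

The discounted sum of these changes is at most $(2d+1)\sum_t\alpha^t\Delta(u_t)$. This is exactly the amount saved in the added term.

For (d), all the functions used are piecewise polynomial on product grids with $2^{O(\beta)}$ boxes. The interpolation and the integral defining $\bar f$ can be computed exactly, box by box. q.e.d.

## 7. LOWER BOUNDS AND OPTIMALITY

### 7.1. Memory

**Theorem 7.1:** Fix $\alpha_0>0$. As $\Lambda_1\to\infty$, uniformly over $\alpha\in[\alpha_0,1)$ and $\epsilon\in(0,1]$,

$$B(\alpha,\epsilon)\ge\left(\frac{(m+p)n}{n+2}-o(1)\right)\frac{\Lambda_1^2}{\log\Lambda_1}.$$

The bound holds even for problems with $P,R\ge1/2$, and even if the maps defining the controller may depend on time.

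**Proof:** Take $w=2$, $\theta=0$, a fixed large $I$, and $\beta=\lfloor\Lambda_1/(I+14)\rfloor$. Then

$$(1-\alpha)\epsilon\le\tau2^{-2\beta}.\tag{7.1}$$

*The test.* For each level $5\le i<I$, we use two kinds of questions.

- For $p\le l<p+m$, the *copy question* $(i,l)$ has addresses $(k_i,i,l)$ and $(0,i,l+1)$. It accepts when the two claims are equal.
- For $1\le l<p$ and for $l=p+m$, the *read question* $(i,l)$ has the single address $(k_i,i,l)$. It accepts all claims.

Number the questions $0,\dots,G-1$, and let $q(a)=a[1,1]\bmod G$. The number $G$ is constant. At every time $t\ge1$, each question has probability at least $1/(2G)$, independently of the past.

The copy questions check the equations

$$a_t[i,l+1]=a_{t-k_i}[i,l],\qquad p\le l<p+m.\tag{7.2}$$

The left side is a word of $u_{t-1}$, and the right side is known at time $t-1$. A policy with unlimited memory can therefore satisfy all these equations and pass every step. By Lemma 6.2, $J^*=0$.

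Consider an $\epsilon$-optimal controller. By Lemma 6.2(c), we can make its controls valid without changing its memory.

*An interval with few failures.* Divide time into intervals of length $k'=(2m+4)k$. Give each interval the weight $\alpha^s$, where $s$ is the first time after it. These weights sum to

$$\frac{\alpha^{k'}}{1-\alpha^{k'}}\ge\frac{\alpha_0^{k'}}{k'(1-\alpha)}.$$

The cost is at most $\epsilon$, so (7.1) shows that on some interval

$$\sum_sE\Pi_s\le2^{-2\beta}k'\alpha_0^{-k'}=o(1).$$

Here we used $k'=o(\beta)$.

Let $t$ lie $(m+2)k$ steps after the start of that interval. Consider the times $s$ with

$$t-(m+1)k<s\le t+(m+1)k.$$

They lie in the interval and exceed $k$. By (6.4), all the cutoffs at such a time equal 1, except with probability $O(k2^{-\beta})$. Hence each of these steps fails with probability $o(1)$, uniformly in $s$.

Whether an equation (7.2) holds at time $s$ is decided before the question at time $s$ is drawn. If it is false, the step fails with conditional probability at least $1/(2G)$. Thus each such equation is false with probability $o(1)$.

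*What the controller remembers.* For $5\le i<I$, consider the observation words

$$a_s[i,l]\quad(l<p,\ \ t-k_i<s\le t),\qquad\quad a_s[i,p]\quad(t-(m+1)k_i<s\le t).\tag{7.3}$$

They are independent and uniform. Their number is $(m+p)\sum_{i=5}^{I-1}k_i$.

Let $X$ be one of these words. If it is of the first kind, the read question $(i,l)$ addresses it at time $s'=s+k_i$.

If it is of the second kind, apply (7.2) at the $m$ times $s+k_i,\dots,s+mk_i$. With probability $1-o(1)$, we obtain $X=a_{s+mk_i}[i,p+m]$. The read question $(i,p+m)$ addresses this word at time $s'=s+(m+1)k_i$.

In both cases $s'>t$. Condition on the appropriate read question being drawn at time $s'$. This event has probability at least $1/(2G)$, so the first claim equals $X$ with conditional probability $1-o(1)$.

That claim is a function of $\sigma_t$ and $z_{t+1},\dots,z_{s'}$. The conditioning involves only $z_{s'}$. It therefore leaves the law of $(X,\sigma_t)$ unchanged, and leaves these later observations independent of that pair. By Fano's inequality [7], the conditional entropy of $X$ given $\sigma_t$ is at most $1+o(1)\beta=o(\beta)$.

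Sum this bound over the independent words (7.3). Their mutual information with $\sigma_t$ is at most $\log|\Sigma|$, and so

$$\log|\Sigma|\ge(1-o(1))(m+p)\beta\sum_{i=5}^{I-1}k_i=(1-o(1))\,\frac{m+p}{2\gamma}\,\frac{(I-5)(I-4)}{(I+14)^2}\,\frac{\Lambda_1^2}{\log\Lambda_1}.$$

Since $I$ can be arbitrarily large, the theorem follows. Q.E.D.

### 7.2. Time

**Theorem 7.2:** Assume Hypothesis H, and let $c<mn/(n+2)$. No randomized algorithm approximates $J^*$ within $\epsilon$, for all problems satisfying A.1–A.2, in time

$$O\big(2^{c\Lambda_1^2/\log\Lambda_1}\big).$$

This holds for each fixed rational $\alpha\in(0,1)$ as $\epsilon\downarrow0$. It also holds for $\epsilon=1$ as $\alpha\uparrow1$. In both cases we may restrict to problems with $P,R\ge1/2$.

**Proof:** Fix $w\ge3$ and $I\ge w+5$. Consider the control words at the addresses

$$(j,i,l),\qquad w+3\le i<I,\quad 0\le j<k_i,\quad p<l\le p+m.\tag{7.4}$$

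The number of bits they contain is

$$N(\beta)=m\beta\sum_{i=w+3}^{I-1}k_i\sim\frac m{2\gamma}(I-w-3)(I-w-2)\frac{\beta^2}{\log\beta}.\tag{7.5}$$

Given a $w$-CNF formula with $N$ variables, choose the least $\beta$ with $N(\beta)\ge N$. Then $N(\beta)\sim N$. Assign the variables to distinct bits in (7.4). At each time $t$ these bits specify a truth assignment, which is fixed before $z_t$ is drawn.

After removing repeated clauses, the number $G$ of clauses is polynomial in $\beta$. Let $q(a)=0$ if the flag is zero. Otherwise let

$$q(a)=1+(a[1,1]\bmod G).$$

Question $q\in\{1,\dots,G\}$ addresses the words containing the variables of clause $q$. It accepts exactly those claims that satisfy the clause. Take $\theta=2^{-\beta}$.

In either regime of the theorem, choose the free parameter so that

$$(1-\alpha)\epsilon=\tau2^{-2\beta},\qquad\text{that is,}\qquad\Lambda_1=(I+w+12)\beta.$$

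*Suppose that the formula is unsatisfiable.* By Lemma 6.2(c), it suffices to consider valid controls. Condition on a history in which $u_{t-1}$ has a nonzero flag. The assignment at time $t$ falsifies some clause.

The observation $z_t$ selects this clause and has $\chi_2(z_t)=1$ with probability at least

$$\frac1{2G}-2p2^{-\beta}\ge\frac1{4G}.$$

On this event, every choice of $u_t$ fails. Control words have cutoff 1, so $\Pi_t\ge1$.

For large $\beta$ we have $\alpha/(4G)\ge\theta$. Each reward is thus offset by the expected penalty at the next step. Hence $J^*\ge0$.

*Suppose that the formula is satisfiable.* In each consecutive group of $k$ steps, write a satisfying assignment in the positions that (7.4) will address at the following time. Raise the flag only on the last step of the group. Always give the true echo and true claims.

No penalty is incurred, and a reward is collected every $k$ steps. Since $k=o(\beta)$,

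$$J^*\le-\tau\theta\frac{\alpha^k}{1-\alpha^k}\le-\frac{2^\beta\alpha^k}k\,\epsilon\le-3\epsilon$$

for large $\beta$.

An approximation within $\epsilon$ therefore decides satisfiability. By Lemma 6.2(d) and fast integer arithmetic, simulating the oracle multiplies the running time by at most $2^{O(\beta)}=2^{o(N)}$.

By (7.5), an algorithm with the stated running time would decide the formula in time $2^{(s_I+o(1))N}$, where

$$s_I=\frac{2\gamma c}m\cdot\frac{(I+w+12)^2}{(I-w-3)(I-w-2)}.$$

Fix $s$ with $2\gamma c/m<s<1$. For every $w$, a sufficiently large $I$ gives $s_I<s$. This contradicts Hypothesis H. Q.E.D.

For fixed $\alpha$, both $\Lambda_1$ and $\Lambda_2$ equal $L+O(1)$. Theorems 5.1 and 7.1 therefore give (1.1), and Theorems 5.2 and 7.2 give (1.2).

### 7.3. A Comparison With Earlier Work

1. Quantization of beliefs converges under weak assumptions [21]. However, describing an arbitrary Lipschitz density within $\delta$ takes order $\delta^{-n}$ bits [17]. Storing the whole discretized history up to the effective horizon takes $O(\Lambda_2^2/(1-\alpha))$ bits. Theorem 5.1 removes the factor $1/(1-\alpha)$ from the latter bound and gains a further logarithm.

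2. Finite-window policies are nearly optimal under filter stability ([15], [16]). With exponential stability, a window of length $O(\Lambda_2)$ on a single grid uses $O(\Lambda_2^2)$ bits. Our filter uses fewer bits and needs no stability. Conversely, the hard problems have $P\ge1/2$, so they satisfy the accessibility condition of [6]. Imposing that condition does not improve (1.1) or (1.2).

3. Golowich, Moitra and Rohatgi [11] give quasi-polynomial planning for observable finite models, with a lower bound under the Exponential Time Hypothesis. Dobson, Jog and Shiu [8] give quasi-polynomial planning for decodable models. These results require informative observations. Our assumptions concern only the regularity of the data, and our hard problems have fixed dimensions and a fixed Lipschitz constant.

4. Hsu, Lee and Rong [13] relate planning time to the covering number of reachable beliefs. Kutay, Eryilmaz and Shroff [18] use Fano's inequality to bound the loss of finite-memory controllers. We know of no earlier determination of the memory or time, even in order of the logarithm, for the class defined by A.1–A.2.

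5. Several of our tools have precedents. The successive corrections in Section 4 adapt the product inequality for entropy numbers [4] to a sliding window. Recursive multilevel estimates for Bellman equations appear in [1]. Belomestny [2] combines them with a coarse table to shorten the recursion, in a perfectly observed simulator model. Checking a committed assignment at a random clause is a standard device in interactive proofs [9].

## 8. CONCLUSIONS

For Lipschitz problems with a fixed discount factor, we have determined the leading term of the memory needed under partial observation. Under Hypothesis H, we have also determined the leading term of the logarithm of the randomized running time.

Two questions remain. When $1-\alpha$ is polynomially small in $\epsilon$, the quantities $\Lambda_1$ and $\Lambda_2$ are no longer asymptotically equal, and our leading constants can differ by a factor of up to four. For deterministic computation of $J^*$ at a fixed discount factor, our results place the constant between $mn/(n+2)$, under Hypothesis H, and $(m+p)n/(n+2)$.
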